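# Sharp Learning Guarantees for Deep Cascades of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeSalvo, Mohri and Syed bounded the generalization gap of a cascade with $l$ leaves by a sum of leaf penalties, each at most four times a Rademacher complexity, plus a remainder $\widetilde O(l\sqrt{\log(pl)/m})$. Here $p$ is the number of hypothesis sets and $m$ the sample size. We prove a bound in which the factor is two, each complexity is localized to the size of its leaf, and the remainder depends only on the function families used, however many leaves use them. The factor two and the worst-case order of the remainder are both optimal. For balanced cascades built from a fixed finite collection of families, the remainder decreases with the number of leaves, as $1/\sqrt{lm}$. The proof rests on a strengthened symmetrization inequality for functions with disjoint supports.

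**Keywords:** decision trees, Rademacher complexity, symmetrization.

## 1 Introduction

A decision tree splits the input space into regions and applies a separate predictor in each. In the deep cascades of DeSalvo, Mohri and Syed [6], both the regions and the predictors may come from rich families. The simple form of their main theorem states that, with high probability,
$$R(f)\le \widehat R_S(f)+\sum_{k=1}^l\min\Big(4\widehat{\mathfrak R}_S(\mathcal H_k),\frac{m_k^+}{m}\Big)+\widetilde O\Big(l\sqrt{\frac{\log pl}{m}}\Big),\tag{1}$$
where $\mathcal H_k$ is the family used at leaf $k$ and $m_k^+$ counts the sample points correctly classified there.

This bound charges each leaf twice: once for its complexity, measured on the whole sample, and again in the remainder. For balanced cascades it is vacuous once $l$ is of order $\sqrt m$. Does a leaf need to pay for anything beyond the complexity of its family at its own scale?

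We show that most leaves do not. With a single family, all but $O(\log(m/\delta))$ leaves of any cascade overfit by at most twice their local empirical Rademacher complexity, with no confidence term at all. The exceptional leaves together add $O(\sqrt{\log(e/\delta)/m})$. If the cascade uses $q$ families out of $N$, the remainder is of order $\sqrt{(q\log(eN/q)+\log(1/\delta))/m}$. We prove matching lower bounds for the leading constant and for this remainder.

The closest earlier result besides [6] is due to Bartlett and Mendelson [2]. For trees with constant leaves and one family of node questions, they gave a bound of the same shape as (1), with a global Gaussian complexity, an unspecified leading constant and a remainder $O(\sqrt{\log(l/\delta)/m})$. DeSalvo and Mohri [5] extended guarantees of this kind to multi-class trees and forests. The proof of (1) views a tree as a convex ensemble, as Golea et al. [7] did, and applies the margin bound of [4]. Our proof does not use ensembles.

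Penalties adapted to the mass of a leaf go back to Mansour and McAllester [10] and Scott and Nowak [13], who measured complexity by code length. For axis-aligned trees, Leboeuf et al. [8] bounded the growth function, and Xu et al. [14] proved oracle inequalities with fast rates under noise conditions. Those results exploit particular families and are complementary to ours, which assumes nothing about dimension or entropy.

Local Rademacher complexities were developed in [1, 9], among other works. Applied leaf by leaf, they incur larger constants and a confidence term for every leaf. We borrow localization from that literature, and also use ghost samples and the entropy method [3]. The ingredient that we believe to be new is a pairing of leaves inside the symmetrization step, which gains enough to cancel the confidence terms.

Section 2 fixes notation and Section 3 presents the guarantees. Section 4 proves the deviation inequality behind them. Section 5 gives the lower bounds.

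## 2 Preliminaries

Let $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, be drawn i.i.d. from a distribution $\mathcal D$ over $\mathcal Z=\mathcal X\times\{-1,+1\}$. As in [6], a cascade with $l$ leaves is a function
$$f(x)=\sum_{k=1}^l\mathsf s(x,k)h_k(x),$$
where the selectors $\mathsf s(\cdot,k)\in\mathcal S_k$ are the indicators of a partition of $\mathcal X$, and $h_k\in H_k$. We write $\mathcal T_l$ for the set of these cascades and $\mathcal H_k$ for the family of products of a member of $\mathcal S_k$ and a member of $H_k$. The error of $f$ is $R(f)=\Pr[yf(x)\le0]$, and $\widehat R_S(f)$ is its empirical counterpart. Set
$$m_k^+=|\{i:y_i\mathsf s(x_i,k)h_k(x_i)>0\}|,\qquad P_k^+=\Pr[y\,\mathsf s(x,k)h_k(x)>0].$$

Each $\mathcal H_k$ is taken from a list $\mathcal G_1,\mathcal G_2,\dots$ fixed before the sample is drawn. To avoid questions of measurability, all families are assumed countable. Given $\delta\in(0,1)$ and a finite nonempty set $J$ of indices, define
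$$L(J)=q\log\frac{eN}{q}+\log\frac1\delta,\qquad q=|J|,\quad N=\max J.$$
The function $q\log(eN/q)$ increases on $[1,N]$, so it lies between $\max(q,\log eN)$ and $N$.

In the setting of [6], each $H_k$ is one of $p$ hypothesis sets. Listing the product families by increasing $k$ gives $q\le l$ and $N\le pl$, so $L\le l\log(ep)+\log(1/\delta)$ always holds. If all leaves share one selector family, then $L\le p+\log(1/\delta)$ for every $l$.

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. The empirical Rademacher complexity is $\widehat{\mathfrak R}_S(\mathcal G)=\frac1m\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_i\sigma_ig(x_i)$. We use the local version
$$\widehat{\mathfrak R}_S(\mathcal G,n)=\frac1m\mathbb E_\sigma\sup\Big\{\sum_i\sigma_i1_{y_ig(x_i)>0}\;:\;g\in\mathcal G,\ \sum_i1_{y_ig(x_i)>0}\le n\Big\},$$
and only when the set in the supremum is nonempty. Talagrand's contraction lemma [11] states that composition with a $\lambda$-Lipschitz function multiplies a Rademacher complexity by at most $\lambda$. If $g$ takes values in $\{-1,0,1\}$, then $1_{yg(x)>0}=(yg(x))_+$. For such families, therefore,
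$$0\le\widehat{\mathfrak R}_S(\mathcal G,n)\le\widehat{\mathfrak R}_S(\mathcal G).\tag{2}$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Data-dependent Learning Guarantees

### 3.1 Leaf classifiers taking values in $\{-1,+1\}$

We begin with a simple form of Theorem 1. With probability at least $1-\delta$, every cascade satisfies
$$R(f)\le\widehat R_S(f)+\sum_{k=1}^l\min\Big(2\widehat{\mathfrak R}_S(\mathcal H_k,4m_k^+),\frac{m_k^+}m\Big)+C\sqrt{\frac{q\log\frac{eN}q+\log\frac1\delta}{m}},\tag{3}$$
where the cascade uses $q$ distinct families among the first $N$. By (2), no leaf penalty is larger than in (1). Further leaves drawn from families already in use add nothing to the remainder. The full statement also gains from small leaves.

**Theorem 1.** *Fix $\mu\in(0,1]$ and $\delta\in(0,1)$, and let the leaf classifiers take values in $\{-1,+1\}$. With probability at least $1-\delta$, the following holds for all $l\ge1$, all $f\in\mathcal T_l$, and every nonempty set $\mathcal J$ of leaves with $m_k^+\le\mu m$ for $k\in\mathcal J$. Let $J$ index the families used in $\mathcal J$, and put $L=L(J)$. Then*
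$$R(f)\le\widehat R_S(f)+\sum_{k\in\mathcal J}\min\Big(2\widehat{\mathfrak R}_S(\mathcal H_k,4m_k^+),\frac{m_k^+}m\Big)+\sum_{k\notin\mathcal J}\frac{m_k^+}m+C\min\Big(\sqrt{\frac Lm},\,L\sqrt{\frac\mu m}\Big).$$
*Moreover, all but at most $C(L+|J|\log m)$ leaves of $\mathcal J$ satisfy*
$$\frac{m_k^+}m-P_k^+\le2\widehat{\mathfrak R}_S(\mathcal H_k,4m_k^+).$$

Taking $\mu=1$ and all the leaves gives (3).

We deduce the theorem from a statement about empirical processes. Let $\mathcal U_1,\mathcal U_2,\dots$ be families of functions from $\mathcal Z$ to $[0,1]$. Write
$$S(u)=\sum_iu(z_i),\quad S_1(u)=|\{i:u(z_i)=1\}|,\quad P(u)=m\,\mathbb E[u],\quad\sigma_S(u)=\sum_i\sigma_iu(z_i),$$
and
$$r_j(n)=\mathbb E_\sigma\sup\{\sigma_S(u):u\in\mathcal U_j,\ S(u)\le n\}.$$
A *disjoint system* is a finite list of functions $u_k\in\mathcal U_{j_k}$, together with their indices $j_k$, such that $u_ku_{k'}=0$ for $k\ne k'$. The *excess* of its $k$th member is
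$$e_k=S_1(u_k)-P(u_k)-2r_{j_k}(4S(u_k)).$$

**Theorem 2.** *Fix $\mu\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every nonempty disjoint system satisfies the following, where $J$ is the set of its indices $j_k$ and $L=L(J)$:*

1. $\sum_k(e_k)_+\le C\sqrt{mL}$;
2. $\sum_{k:S(u_k)\le\mu m}(e_k)_+\le CL\sqrt{\mu m}$;
3. $|\{k:e_k>0\}|\le C(L+|J|\log m)$.

*Proof of Theorem 1.* Let $\mathcal U_j=\{(x,y)\mapsto1_{yg(x)>0}:g\in\mathcal G_j\}$, and let $u_k$ indicate that a point reaches leaf $k$ and is correctly classified. These functions form a disjoint system with $S(u_k)=S_1(u_k)=m_k^+$, and
$$R(f)-\widehat R_S(f)=\sum_{k=1}^l\Big(\frac{m_k^+}m-P_k^+\Big).$$
The $k$th term is at most $m_k^+/m$, and it equals $2\widehat{\mathfrak R}_S(\mathcal H_k,4m_k^+)+e_k/m$. It therefore exceeds the minimum in the statement by at most $(e_k)_+/m$. Apply Theorem 2 to $(u_k)_{k\in\mathcal J}$. □

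Theorem 1 also improves the finer form of (1) in [6, Theorem 1]. That bound charges $4\widehat{\mathfrak R}_S(\mathcal H_k)$ on a set $\mathcal J$ of at most $1/\rho$ leaves, charges $m_k^+/m$ elsewhere, and adds at least $\frac2\rho\sqrt{\log(pl)/m}$. For the same $\mathcal J$ we have $L\le\rho^{-1}\log(epl)+\log(1/\delta)$. Thus $1/\rho$ is replaced by its square root even when no two leaves share a family.

As an example, consider trees of a fixed depth $d\ge1$ with $l=2^d$ leaves, one family of node questions, and $m_k^+\le2m/l$. The bound of [6] is at least $1-\frac2{\rho l}+\frac2\rho\sqrt{\log(pl)/m}$, which is at least one for every $\rho$ when $l\ge2\sqrt m$. With $\mu=2/l$, our remainder is
$$O\Big(\frac{p+\log(1/\delta)}{\sqrt{lm}}\Big).$$
If the node and leaf families have VC-dimension at most $v$, the lemmas of Sauer and Massart [11] give $\widehat{\mathfrak R}_S(\mathcal H_k,n)\le\sqrt{2n(d+1)v\log(em)}/m$. Our bound on the gap then tends to zero, for fixed $p$ and $\delta$, whenever $l=o(m/(v\log^2m))$.

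The proof uses the labels only through the indicators of correct classification. Theorem 1 thus holds for any number of classes, with the local complexities defined from $\mathsf s(x,k)1_{h_k(x)=y}$.

### 3.2 Leaf classifiers taking values in $[-1,+1]$

Now attach a positive margin to each entry of the list $(\mathcal G_j)$. A family may be listed several times with different margins. Let $\rho_k$ be the margin used at leaf $k$, and let $m_{k,\rho_k}$ count the sample points at that leaf with $y_ih_k(x_i)\ge\rho_k$.

**Corollary 1.** *With probability at least $1-\delta$, every cascade satisfies the following, where $J$ indexes the entries that it uses:*
$$R(f)\le1-\sum_{k=1}^l\frac{m_{k,\rho_k}}m+\sum_{k=1}^l\min\Big(\frac{2\widehat{\mathfrak R}_S(\mathcal H_k)}{\rho_k},\frac{m_{k,\rho_k}}m\Big)+C\sqrt{\frac{L(J)}m}.$$

*Proof.* For an entry $\mathcal G_j$ with margin $\rho$, let $\mathcal U_j$ consist of the functions $\min(1,(yg(x))_+/\rho)$ with $g\in\mathcal G_j$. The leaves give a disjoint system with $S_1(u_k)=m_{k,\rho_k}$ and $m(1-R(f))\ge\sum_kP(u_k)$. By contraction, $r_{j_k}(n)\le m\widehat{\mathfrak R}_S(\mathcal H_k)/\rho_k$. Bound each $S_1(u_k)-P(u_k)$ as in the preceding proof and apply part 1 of Theorem 2. □

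## 4 Deviations of Disjoint Systems

The idea is as follows. After symmetrization, a leaf of size $n$ carries random noise of order $\sqrt n$, which the usual argument averages away. Given two leaves from the same family, we instead keep the one with the larger value and double its weight. The Rademacher penalty is unchanged, and we gain a multiple of $\sqrt n$ per pair. Consequently, even a very small positive excess is unlikely to occur at many leaves.

We first record a standard consequence of the entropy method [3]. For a function $Z$ of $S$, let $Z^{(i)}$ be its value when $z_i$ is replaced by an independent copy $z_i'$, and let $\mathbb E'$ average over that copy.

**Lemma 1.** *If $|Z-Z^{(i)}|\le b$ for all $i$ and $\sum_i\mathbb E'(Z-Z^{(i)})_+^2\le v$, then $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le3\lambda^2v$ for $|\lambda|\le1/b$.*

*Proof.* Let $\operatorname{Ent}Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. Sub-additivity of entropy [3] states that $\operatorname{Ent}Y\le\sum_i\mathbb E\operatorname{Ent}_iY$, where $\operatorname{Ent}_i$ acts on $z_i$ alone. Jensen's inequality gives $\operatorname{Ent}_ie^{\lambda Z}\le\operatorname{Cov}_i(\lambda Z,e^{\lambda Z})$. Hence
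$$\operatorname{Ent}e^{\lambda Z}\le\sum_i\mathbb E\big[\lambda(Z-Z^{(i)})_+(e^{\lambda Z}-e^{\lambda Z^{(i)}})\big]\le\lambda^2e^{|\lambda|b}v\,\mathbb Ee^{\lambda Z}.$$
So $\lambda^{-1}\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}$ has derivative at most $3v$ for $0<|\lambda|\le1/b$. It tends to zero at the origin, and integration gives the claim for both signs of $\lambda$. □

Next we classify the members of positive excess. If $e_k>0$, then $S(u_k)\ge S_1(u_k)\ge1$. The *scale* $n_k$ is the smallest number in $\{1,\frac43,(\frac43)^2,\dots\}$ that is at least $S(u_k)$. The *type* is $(j_k,n_k)$, and the *level* is $a_k=\lceil e_k/\sqrt{n_k}\rceil$. Since $r_j\ge0$,
$$\tfrac34n_k<S(u_k)\le n_k,\qquad P(u_k)\le n_k,\qquad1\le a_k\le2\sqrt{n_k},\qquad\sum_{k:e_k>0}n_k<\tfrac43m.\tag{4}$$
A *profile* is a finite nonempty multiset of triples $(j_k,n_k,a_k)$. It *occurs* in $S$ if it arises from a disjoint system all of whose excesses are positive.

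**Lemma 2.** *A fixed profile with $\tau$ distinct types and weight $W=\sum_ka_k^2$ occurs with probability at most $\exp(C\tau-cW)$.*

*Proof.* We may assume that the profile occurs in some sample, so that the last two conditions in (4) hold. Put $\theta_k=a_k/\sqrt{n_k}\le2$.

Among the indices with $a_k=1$ and $n_k\le m/10$, form as many disjoint pairs of equal type as possible. At most 13 indices have $n_k>m/10$, so at most $\tau+13\le14\tau$ indices of level one are unpaired. Let $\gamma=1/40$. For unpaired $k$, set $\gamma_k=0$ and $\omega_k=2\theta_k$. For a pair $(k,k')$, set $\gamma_k=\gamma_{k'}=\gamma$, $\omega_k=4\theta_k$ and $\omega_{k'}=0$.

Let $\mathcal V$ be the set of tuples $(u_k)$ with disjoint supports such that $u_k\in\mathcal U_{j_k}\cup\{0\}$ and $P(u_k)\le n_k$. This set does not depend on $S$. It is closed under replacing a coordinate by zero and under exchanging the two coordinates of a pair. Define
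$$F(S)=\sup_{\mathcal V}\sum_k\theta_k\Big[S(u_k)-P(u_k)+\frac{\gamma_kS_1(u_k)}{\sqrt{n_k}}-6\big(S(u_k)-n_k\big)_+\Big],$$
$$\Gamma(S,\sigma)=\sup_{\mathcal V}\sum_k\omega_k\Big[\sigma_S(u_k)-6\big(S(u_k)-\tfrac52n_k\big)_+\Big],\qquad G(S)=\mathbb E_\sigma\Gamma(S,\sigma).$$
The bracket in $F$ is nonpositive when $S(u_k)>\frac54n_k$, and the bracket in $\Gamma$ is nonpositive when $S(u_k)>3n_k$. We may therefore restrict the two suprema to $S(u_k)\le\frac54n_k$ and $S(u_k)\le3n_k$, respectively.

*Step 1: if the profile occurs, then $F-G\ge W/80-41\tau$.*

Let $(u_k)$ be a system witnessing the occurrence. By (4) it belongs to $\mathcal V$. For $0\le\epsilon\le1$ we have $S(u)+\epsilon S_1(u)\ge S_1(u)+\epsilon S(u)$. Using this and $4S(u_k)>3n_k$,
$$F\ge\sum_k\theta_k\Big[2r_{j_k}(3n_k)+e_k+\tfrac34\gamma_k\sqrt{n_k}\Big]\ge\sum_k2\theta_kr_{j_k}(3n_k)+\tfrac34\gamma(W-14\tau).$$
For the second inequality, an index with $a_k\ge2$ contributes $\theta_ke_k\ge a_k(a_k-1)\ge a_k^2/2$, and a paired index contributes at least $\frac34\gamma$.

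Let $M_k=\sup\{\sigma_S(u):u\in\mathcal U_{j_k},\ S(u)\le3n_k\}$. Paired indices share both $M_k$ and $\theta_k$, so
$$G\le\sum_k2\theta_k\mathbb E_\sigma(M_k)_+=\sum_k2\theta_k\big[r_{j_k}(3n_k)+\mathbb E_\sigma(-M_k)_+\big].$$
Suppose that $K_k$ indices have the type of $k$. Their sums $\sigma_S(u_{k'})$ are independent, because the supports are disjoint. Each is symmetric, has variance at most $n_k$, and is at most $M_k$. Thus $(-M_k)_+$ is at most $(-\sigma_S(u_k))_+$, and it vanishes unless the other $K_k-1$ sums are negative. This gives $\mathbb E_\sigma(-M_k)_+\le2^{-K_k}\sqrt{n_k}$. By the Cauchy–Schwarz inequality and $K4^{1-K}\le1$,
$$\sum_k2\theta_k\mathbb E_\sigma(-M_k)_+\le\sum_ka_k2^{1-K_k}\le\sqrt{W\tau}\le\frac{\gamma W}4+\frac\tau\gamma.$$
The three displays prove the claim.

*Step 2: $\mathbb EF\le\mathbb EG$.*

Draw an independent sample $S'$ and independent signs $\sigma$. Let $\widetilde z_i=z_i$ if $\sigma_i=1$, and $\widetilde z_i=z_i'$ otherwise. Then $(\widetilde S,\sigma)$ has the law of $(S,\sigma)$.

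Condition on $S$ and fix a tuple in $\mathcal V$ with $S(u_k)\le\frac54n_k$ for all $k$. Let $E_k$ be the event $S'(u_k)\le\frac54n_k$. By Markov's inequality, $\Pr[E_k]\ge1/5$. Put $\bar u_k=1_{E_k}u_k$ and $X_k=\sigma_{\widetilde S}(\bar u_k)$. The tuple $(\bar u_k)$ lies in $\mathcal V$, does not depend on $\sigma$, and satisfies $\widetilde S(\bar u_k)\le\frac52n_k$. Choosing the better order within each pair gives
$$\Gamma(\widetilde S,\sigma)\ge\sum_{k\text{ unpaired}}2\theta_kX_k+\sum_{(k,k')}4\theta_k\max(X_k,X_{k'})=\sum_k2\theta_kX_k+\sum_{(k,k')}\theta_k|2X_k-2X_{k'}|.\tag{5}$$
We have the identity
$$2X_k=S(\bar u_k)-S'(\bar u_k)+\sum_i\sigma_i\big(\bar u_k(z_i)+\bar u_k(z_i')\big).$$
Outside $E_k$, the difference $S(u_k)-S'(u_k)$ is negative. Hence $S(\bar u_k)-S'(\bar u_k)\ge S(u_k)-S'(u_k)$ always, and
$$\mathbb E[2X_k\mid S]\ge S(u_k)-P(u_k).\tag{6}$$

Now take a pair $(k,k')$ of scale $n$. Given $S$ and $S'$, the variable $2X_k-2X_{k'}$ is a constant plus $\sum_i\sigma_iw_i$, where
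$$w_i=\bar u_k(z_i)+\bar u_k(z_i')-\bar u_{k'}(z_i)-\bar u_{k'}(z_i').$$
Let $I=\{i:u_k(z_i)=1\}$, so that $|I|=S_1(u_k)\le\frac54n$. Symmetry, Khintchine's inequality and the Cauchy–Schwarz inequality give
$$\mathbb E_\sigma|2X_k-2X_{k'}|\ge\mathbb E_\sigma\Big|\sum_i\sigma_iw_i\Big|\ge\frac{\|w\|_2}{\sqrt3}\ge\frac1{2\sqrt n}\sum_{i\in I}|w_i|.$$
For $i\in I$, disjointness gives $w_i\ge1_{E_k}-u_{k'}(z_i')$. The right side has mean at least $\frac15-\frac nm\ge\frac1{10}$. Therefore $\mathbb E[|2X_k-2X_{k'}|\mid S]\ge S_1(u_k)/(20\sqrt n)$. Exchanging $k$ and $k'$ and averaging yields
$$\mathbb E\big[|2X_k-2X_{k'}|\mid S\big]\ge\gamma\,\frac{S_1(u_k)+S_1(u_{k'})}{\sqrt n}.\tag{7}$$
By (5)–(7), $\mathbb E[\Gamma(\widetilde S,\sigma)\mid S]$ is at least the objective of $F$ at $(u_k)$. Take the supremum over the tuple, and then the expectation over $S$.

*Step 3: concentration.*

For a tuple in $\mathcal V$, put $U=\sum_k\theta_ku_k$. Disjointness gives $U\le2$ and $U^2\le\sum_k\theta_k^2u_k$. Replacing $z_i$ by $z_i'$ changes each of $S(u_k)$, $S_1(u_k)$ and $\sigma_S(u_k)$ by at most $u_k(z_i)+u_k(z_i')$. The objectives of $F$ and $\Gamma$ thus change by at most $28(U(z_i)+U(z_i'))\le112$. If $S(u_k)\le3n_k$ for all $k$, then
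$$\sum_i\mathbb E'\big(U(z_i)+U(z_i')\big)^2\le2\sum_k\theta_k^2\big(S(u_k)+P(u_k)\big)\le8W.$$
Apply this to tuples approaching the supremum at $S$. It follows that $F$ and each $\Gamma(\cdot,\sigma)$ satisfy the assumptions of Lemma 1 with $b=112$ and $v=8\cdot28^2W$. By Jensen's inequality, so does $G$.

Step 2, the Cauchy–Schwarz inequality and Lemma 1 now give $\mathbb Ee^{\lambda(F-G)}\le e^{12\lambda^2v}$ for $0<\lambda\le1/224$. By Step 1 and Markov's inequality, the profile occurs with probability at most
$$\exp\big(12\lambda^2v-\lambda W/80+41\lambda\tau\big).$$
For a sufficiently small absolute constant $\lambda$ we have $12\lambda^2v\le\lambda W/160$, which proves the lemma. □

**Lemma 3.** *Fix a finite set $T$ of types and $t>0$. With probability at least $1-e^{-t}$, every disjoint system satisfies*
$$\sum_{k:\ e_k>0,\ (j_k,n_k)\in T}a_k^2\le C(|T|+t).$$

*Proof.* The members in the sum themselves form a disjoint system. If the sum exceeds $w$, some profile with types in $T$ and weight $W>w$ occurs. By Lemma 2, the probability of this is at most
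$$e^{C|T|-cw/2}\sum_{\text{profiles with types in }T}e^{-cW/2}\le e^{C|T|-cw/2}\prod_{a\ge1}\big(1-e^{-ca^2/2}\big)^{-|T|}.$$
The infinite product converges, so it suffices to take $w$ to be a large constant multiple of $|T|+t$. □

*Proof of Theorem 2.* We show that, for each fixed $J$, the conclusions fail with probability at most $e^{-4L(J)}$. This suffices because
$$\sum_Je^{-4L(J)}\le\delta\sum_{N\ge1}\sum_{q=1}^N\binom Nq\Big(\frac{eN}q\Big)^{-q}(eN)^{-3}\le\delta\sum_{N\ge1}\frac{1}{e^3N^2}<\delta.$$
Fix $J$ and recall that $L\ge|J|\ge1$. All sums over $k$ below run over members of positive excess.

*Small scales.* Fix $\nu>0$ and number the scales $n\le\nu$ in decreasing order by $b=0,1,\dots$. The $b$th is at most $\nu(3/4)^b$. Apply Lemma 3 to $J\times\{n\}$ with $t=7L+b$. Since $e_k\le\sqrt{n_k}\,a_k^2$, outside an event of probability $2e^{-7L}$ we have
$$\sum_{k:n_k\le\nu}e_k\le C\sqrt\nu\sum_{b\ge0}(3/4)^{b/2}(L+b)\le CL\sqrt\nu.\tag{8}$$
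The choice $\nu=\frac43\mu m$ proves part 2. The choice $\nu=m/L$ bounds the contribution of the scales up to $m/L$ by $C\sqrt{mL}$.

*Large scales.* Let $\nu=m/L$. By (4), the set $T$ of types of scale greater than $\nu$ in a system satisfies $\sum_{(j,n)\in T}n/\nu\le4L/3$. In particular, $|T|\le4L/3$. The number of such sets is at most
$$e^{4L/3}\prod_{j\in J}\prod_{\text{scales }n>\nu}\big(1+e^{-n/\nu}\big)\le\exp\Big(\frac{4L}3+|J|\sum_{b\ge0}e^{-(4/3)^b}\Big)\le e^{3L}.$$
Apply Lemma 3 to each of them with $t=10L$. Outside an event of probability $e^{-7L}$,
$$\sum_{k:n_k>\nu}e_k\le\Big(\sum_kn_k\Big)^{1/2}\Big(\sum_{k:n_k>\nu}a_k^2\Big)^{1/2}\le C\sqrt{mL}.$$
Together with (8), this proves part 1.

*Number of exceptions.* There are at most $2+4\log m$ scales below $4m/3$. Lemma 3, applied to all the corresponding types with $t=7L$, proves part 3 because $a_k\ge1$.

The total failure probability is at most $6e^{-7L}\le e^{-4L}$. □

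## 5 Lower Bounds

### 5.1 The leading term

The penalty $\min(2r,\mu)$, for a leaf of complexity $r$ and correctly classified mass $\mu$, can be attained at all leaves simultaneously.

**Proposition 1.** *Let $0<2r_k\le\mu_k$ for $k\le l$, with $\sum_k\mu_k=1$. There are a distribution and families for which the following holds almost surely. For every $m$, some $f\in\mathcal T_{l+1}$ has*
$$\widehat R_S(f)=0,\qquad m_{l+1}^+=0,\qquad R(f)\ge\sum_{k=1}^l2r_k-\frac1m,$$
*and, as $m\to\infty$, we have $\widehat{\mathfrak R}_S(\mathcal H_k)\to r_k$ and $m_k^+/m\to\mu_k$ for $k\le l$.*

*Proof.* Let $x$ be uniform on $[0,1)$ and let $y=+1$. Partition $[0,1)$ into intervals $I_k$ of length $\mu_k$, and choose subintervals $B_k\subseteq I_k$ of length $2r_k$. Leaf $k\le l$ predicts $+1$. Its region is any set $(I_k\setminus B_k)\cup(B_k\cap A)$, where $A$ is a finite union of intervals with rational endpoints. The last leaf predicts $-1$ on the remaining points.

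The sample points are almost surely distinct, so $\widehat{\mathfrak R}_S(\mathcal H_k)=|\{i:x_i\in B_k\}|/(2m)$. Choose $A$ to contain the sample and have length at most $1/m$. The three displayed claims are then immediate, and the limits follow from the law of large numbers. □

Thus the factor two cannot be reduced, even for two leaves and even with global complexities, in any bound whose remainder tends to zero. The case $2r_k=\mu_k$ shows the same for the coefficient of $m_k^+/m$.

### 5.2 The remainder

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. Let $p\ge2$, $l\ge1$, $0<\delta\le c$ and $m\ge L=l\log(ep)+\log(1/\delta)$. There are a distribution, $l$ selector families and $p$ hypothesis sets such that all the product families have zero Rademacher complexity and, with probability greater than $\delta$, some $f\in\mathcal T_l$ satisfies*
$$R(f)\ge\widehat R_S(f)+c\sqrt{L/m}.$$

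*Proof.* We use the following special case of Montgomery-Smith's lower bound [12]. For an absolute constant $c_0>0$,
$$\Pr\Big[\sum_{i=1}^n\sigma_i\ge c_0\sqrt{nt}\Big]\ge c_0e^{-t}\qquad(0\le t\le n).\tag{9}$$
Let $x=(\kappa,\xi)$ be uniform on $\{1,\dots,l\}\times\{-1,+1\}^p$, and let $y=+1$. The only selector for leaf $k$ is $1_{\kappa=k}$, and the only member of the $j$th hypothesis set is $x\mapsto\xi_j$. All product families are singletons, and every cascade has error $1/2$. The largest generalization gap is $Z/(2m)$, where
$$Z=\sum_kZ_k,\qquad Z_k=\max_{j\le p}\sum_{i:\kappa_i=k}\xi_{ij}.$$

First, $Z\ge\sum_i\xi_{i1}$. For small $\delta$, (9) with $t=\frac12\log(1/\delta)$ shows that $Z\ge c\sqrt{m\log(1/\delta)}$ with probability greater than $\delta$.

Second, condition on the number $m_k$ of points at leaf $k$. Then $Z_k$ is the maximum of $p$ independent sums of $m_k$ signs, and (9) gives $\mathbb E(Z_k)_+\ge c\sqrt{m_k\min(m_k,\log p)}$. Since $p\ge2$, we have $\Pr[Z_k<-t]\le\frac12\Pr[Z_k>t]$ for $t\ge0$, so $\mathbb EZ_k\ge\frac12\mathbb E(Z_k)_+$. By the Paley–Zygmund inequality, $m_k\ge m/(2l)\ge\frac12\log p$ with probability at least $1/8$. Removing the conditioning and summing, we get $\mathbb EZ\ge c\sqrt{ml\log(ep)}$.

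Changing one sample point changes $Z$ by at most two, so $\operatorname{Var}Z\le m$ by the Efron–Stein inequality. Cantelli's inequality then gives
$$\Pr[Z\ge\mathbb EZ/2]\ge\frac{(\mathbb EZ)^2}{4m+(\mathbb EZ)^2},$$
which is bounded below by a positive absolute constant. The larger of the two lower bounds on $Z$ is at least $c\sqrt{mL}$, and the proposition follows. □

In this construction $q=l$ and $N=pl$. The remainder in (3) is therefore optimal up to an absolute constant, and no increase in the leading factor would allow a remainder of smaller order.

## 6 Conclusion

We proved a guarantee for deep cascades with localized leaf penalties, the optimal leading constant, and a remainder of optimal worst-case order. The remainder is the price of choosing the families, and reusing a family at further leaves does not increase it. The constant $C$ produced by the proof is large, and we have not tried to optimize it. We also leave open whether the refined term $L\sqrt{\mu/m}$ for small leaves is optimal.
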